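\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\pr}{pr}
\DeclareMathOperator{\diag}{diag}
\def\hI{\widehat{\mathcal I}}
\def\tM{\widetilde M}
\def\op{\mathrm{op}}
\def\refmark{\par\vskip 2mm\noindent\hangindent=20pt\hangafter=1}

\begin{document}

\begin{center}
{\LARGE\bf Joint feature screening via a rank-based coefficient of additive correlation}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}{\Large\bf Abstract}\end{center}

Chatterjee's coefficient detects nonlinear and oscillatory effects without a smoothing parameter, but it examines one predictor at a time, and its nearest-neighbor extension suffers from the curse of dimensionality. We give a closed-form extension to $q$ predictors that avoids this curse by targeting additive structure. It inverts the Manhattan distance matrix of the ranks, has no tuning parameter, and equals Chatterjee's statistic when $q=1$. We assume bounds on the pairwise copula densities and an eigenvalue condition, which hold for every nonsingular Gaussian design. For any nonconstant response, the statistic then consistently estimates the share of the response's variation that additive functions can explain. Under smoothness of order $1/4$ on the bivariate margins, its error is $n^{-\kappa}$ times a polynomial in $q$, for every $\kappa<1/2$. For fixed $q$ and a continuous response independent of the predictors, its limiting distribution at the scale $n^{-1/2}$ is $N(0,4q/(5q+5))$, however the predictors are correlated. Under these conditions, forward screening with the coefficient retains every sufficiently large component of an additive model, even one whose predictor is marginally independent of the response.

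\medskip\noindent
\underline{\bf Short title}: Additive XI screening

\section{Introduction}

Studies in genomics and other fields often record far more predictors than subjects. A common strategy is to screen the predictors first and then fit an additive model to the survivors. The screening step should recognize effects of any shape, and it should ask the analyst for as few choices as possible.

Most screening methods are marginal. Fan and Lv (2008) ranked predictors by Pearson's correlation, Fan et al.\ (2011) by spline fits, and Li et al.\ (2012) by distance correlation. Chen (2020) proposed XI-SIS, which uses the coefficient of Chatterjee (2021). This coefficient depends only on ranks, needs no bandwidth, accepts continuous and discrete responses, and responds well to oscillation. Chen et al.\ (2026) developed a version for censored data. However, a marginal criterion does not measure what a \emph{set} of predictors contributes to the additive model that will be fitted. It can miss an active predictor whose effect is masked by a correlated one, and it gives full credit to redundant predictors.

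Two kinds of joint criteria are available. Azadkia and Chatterjee (2021) extended the coefficient to $q$ predictors through nearest neighbors. Their statistic has no tuning parameter, but their bound on its error is of order $n^{-1/q}$ up to logarithms. Bias that grows with the dimension is a known obstacle for methods based on differences of neighboring responses (Munk et al.\ 2005; Devroye et al.\ 2018). Azadkia et al.\ (2025) corrected the bias by an auxiliary nonparametric regression, and Dette and Han (2026) studied efficient estimation of such measures. Criteria of the second kind smooth explicitly. Examples are forward additive regression with splines (Zhong et al.\ 2020) and the regularized kernel criterion of Fukumizu et al.\ (2009) and Chen et al.\ (2017). Additive smoothing attains one-dimensional rates (Stone 1985), but it requires a number of knots or a penalty. It is therefore natural to ask whether Chatterjee's construction has an additive counterpart that keeps both its freedom from tuning and its one-dimensional accuracy.

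In this paper we show that it does. We observe that Chatterjee's statistic is a distance covariance of ranks in which one matrix has been inverted, and we apply the same formula to the Manhattan distance between rank vectors. Under two conditions on the design, and with no model for the response, we prove three results. First, the statistic is consistent for an additive version of Chatterjee's measure. Its rate is governed by bivariate margins alone, and $q$ enters only through a polynomial factor. Second, its null distribution is asymptotically normal, with an explicit variance that does not depend on the design. Third, if the bivariate margins have some positive order of smoothness, it yields sure screening for additive models without a marginal signal condition.

Our statistic is, up to normalization, the criterion of Fukumizu et al.\ (2009) for a rank kernel with the regularization removed. Their theory needs the regularization, since without it the underlying fit interpolates the noise. Our main task is to show that this interpolation treats almost all observations alike, even when the predictors are dependent. We use the leave-one-out method behind local laws for random matrices and graphs (e.g., Bauerschmidt et al.\ 2019).

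Section 2 introduces the notation and conditions. Section 3 defines the coefficient and the screening method and states the theorems. Section 4 verifies the conditions in examples, and Section 5 concludes. The proofs are in the appendices.

\section{Notation and Models}

Let $X=(X_1,\dots,X_p)^\top$ have continuous marginal distribution functions $F_k$, and put $U_k=F_k(X_k)$. The response $Y$ is any nonconstant real random variable, and $\mu$ is its law. We observe $n$ independent copies of $(X,Y)$. We write $\|\cdot\|$ for the $L^2$ norm, $\|\cdot\|_s$ for the $L^s$ norm, and $|\cdot|$ for the Euclidean norm.

The model of main interest is
\begin{equation}\label{model}
h(Y)=\sum_{k\in\mathcal I}f_k(X_k)+\epsilon,\qquad E(\epsilon\mid X_k)=0\quad(k=1,\dots,p),
\end{equation}
where $h(Y)$ and the $f_k(X_k)$ are centered and square integrable, and $\mathcal I$ is the \emph{active set}. The functions $h$ and $f_k$ are unknown. With $h(Y)=Y-EY$, (\ref{model}) contains the usual additive model with heterogeneous errors. In general it says that $\sum_k f_k$ is the best additive approximation to $h(Y)$. The model is used only in Theorem~\ref{thm3}(b).

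For a set $S$ of $q$ predictors we use the following conditions, with constants $B\ge1$, $r>2$ and $\lambda\in(0,1]$.
\begin{description}
\item[(C1)] For distinct $k,l\in S$, the pair $(U_k,U_l)$ has a density $c_{kl}$ with $c_{kl}(u,v)\le B/\{u(1-u)\}$ and $\|c_{kl}\|_r\le B$.
\item[(C2)] $\|\sum_{k\in S}g_k(X_k)\|^2\ge\lambda\sum_{k\in S}\|g_k(X_k)\|^2$ for all centered, square integrable $g_k(X_k)$.
\end{description}
Condition (C1) holds for bounded densities and allows the corner singularities of Gaussian copulas. Its first bound is familiar from Segers (2012). Condition (C2) is the usual eigenvalue condition for additive models. Neither condition involves $Y$.

To describe rates, let $U_{(1)}<\dots<U_{(n)}$ be uniform order statistics. For $g\in L^2[0,1]$ define the seminorm
\[
[g]_n^2=\frac1n\,E\sum_{i=1}^{n-1}\{g(U_{(i+1)})-g(U_{(i)})\}^2 .
\]
Then $[g]_n\le2\|g\|$, and $[g]_n\le n^{-1/2}\mathrm{TV}(g)$ for functions of bounded variation. Hence $[g]_n\to0$ for every $g\in L^2$. Moreover, $[g]_n=O(n^{-1/4})$ if $\int_0^{1-\delta}\{g(u+\delta)-g(u)\}^2du=O(\delta^{1/2})$, that is, if $g$ has smoothness $1/4$ in mean square. Let $z_t=I(Y\ge t)-\pr(Y\ge t)$ and $m_{k,t}(u)=E(z_t\mid U_k=u)$, and put
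\[
b_n(S)=\max_{k\in S}\int[m_{k,t}]_n^2\,d\mu(t)
+\max_{k\ne l\in S}\Big\{\int_0^1[c_{kl}(\cdot,v)]_n^{5/4}dv\Big\}^{8/5}.
\]
The second term is absent when $q=1$. The quantity $b_n(S)$ depends only on bivariate margins. By dominated convergence, $b_n(S)\to0$ for every fixed law satisfying (C1).

\section{The Methodology and Main Results}

\subsection{A rank-based coefficient of additive correlation}

Let $\Pi_S$ be the orthogonal projection onto the closed span of the centered functions $g_k(X_k)$, $k\in S$. Define
\[
\xi(S)=\frac{1}{\sigma_Y^2}\int\|\Pi_Sz_t\|^2d\mu(t),\qquad \sigma_Y^2=\int\|z_t\|^2d\mu(t).
\]
For $S=\{k\}$, this is the measure of Dette et al.\ (2013) and Chatterjee (2021). In general $\xi(S)$ lies in $[0,1]$, is nondecreasing in $S$, and vanishes exactly when $Y$ is independent of each $X_k$, $k\in S$. It is at most the measure of Azadkia and Chatterjee (2021), with equality when $\pr(Y\ge t\mid X_S)$ is additive for every $t$.

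Let $R_{ik}$ be the rank of the $i$th observation of $X_k$, let $r_i=\#\{j:Y_j\le Y_i\}$, and let $H=I-n^{-1}11^\top$. Form the doubly centered distance matrices
\[
K_S=-\tfrac12H\Big(\sum_{k\in S}|R_{ik}-R_{jk}|\Big)_{i,j}H,\qquad
K_Y=-\tfrac12H\big(|r_i-r_j|\big)_{i,j}H .
\]
With $K_S^+$ denoting the Moore--Penrose inverse, our coefficient is
\begin{equation}\label{def}
\widehat\xi(S)=1-\frac{(n-1)\tr(K_S^+K_Y)}{\tr(K_S^+)\tr(K_Y)} .
\end{equation}
We set $\widehat\xi(S)=0$ if $S$ is empty or all responses are equal.

For $S=\{k\}$, the matrix $K_S^+$ is the Laplacian of the path that visits the observations in increasing order of $X_k$, and its trace is $2(n-1)$. Listing the observations in that order and writing $\ell_i=\#\{j:Y_j\ge Y_i\}$, we find
\[
\widehat\xi(\{k\})=1-\frac{n\sum_{i<n}|r_{i+1}-r_i|}{2\sum_i\ell_i(n-\ell_i)} ,
\]
which is exactly Chatterjee's statistic. By comparison, the squared distance covariance of the ranks is proportional to $\tr(K_{\{k\}}K_Y)$.

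\subsection{Feature Screening Method}

Fix a threshold $\tau\in(0,1)$. Let $d=\lfloor2/\tau\rfloor+1$, and let $N$ be the smallest odd integer with $N\ge16d\log p$. Divide the sample into $N$ groups of size $\lfloor n/N\rfloor$, and let $\widetilde\xi(S)$ be the median of the values of (\ref{def}) over the groups. Taking medians is a standard way to obtain exponential tail bounds (see Lugosi and Mendelson 2019).

Start from $S=\emptyset$. At each step, find the $k\notin S$ that maximizes $\widetilde\xi(S\cup\{k\})-\widetilde\xi(S)$. Add it to $S$ if this gain is at least $\tau$, and stop otherwise. Denote the final set by $\hI$. The first step is a median version of XI-SIS. Later steps give credit only for information that the selected predictors do not already supply additively.

\subsection{Theoretical Results}

\begin{theorem}\label{thm1}
Suppose that $S$ has $q\ge1$ elements and satisfies (C1) and (C2). For every $\kappa\in(0,1/2)$ there is a constant $C$, depending only on $\kappa,r,B,\lambda$ and $\sigma_Y$, such that for all $n\ge2$,
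\[
E\,|\widehat\xi(S)-\xi(S)|\le Cq^C\{n^{-\kappa}+b_n(S)\}.
\]
In particular, $\widehat\xi(S)\to\xi(S)$ in probability for every fixed law satisfying (C1) and (C2).
\end{theorem}

Consistency thus needs no model, moment condition or smoothness for the response. The first term of $b_n(S)$ is the bias that Chatterjee's statistic already has for one predictor. If $b_n(S)=O(n^{-1/2})$, the error is $n^{-1/2+o(1)}$ for every fixed $q$. If the conditions hold uniformly, $q$ may also grow as a small power of $n$. Interactions among the predictors can be arbitrarily rough, because they enter the bound only through the bivariate margins.

For the null distribution, define $\psi(y,y')=\int z_t(y)z_t(y')\,d\mu(t)$, where $z_t(y)=I(y\ge t)-\pr(Y\ge t)$, and put $\omega_Y^2=E\psi(Y_1,Y_2)^2/\sigma_Y^4$. This is the null variance of Chatterjee's statistic. It equals $2/5$ for a continuous response and $1$ for a binary response.

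\begin{theorem}\label{thm2}
Fix a law for which $S$ satisfies (C1) and (C2), and let $q=|S|\ge1$. Then $n^{-1}\tr(K_S^+)\to4/\{q(q+1)\}$ in probability. If $Y$ is independent of the vector $X_S$, then
\[
\sqrt n\,\widehat\xi(S)\ \longrightarrow\ N\Big(0,\ \frac{2q}{q+1}\,\omega_Y^2\Big)\quad\text{in distribution.}
\]
\end{theorem}

The dependence among the predictors has disappeared from both limits. For every $q$, the null variance is less than twice its value for a single predictor.

For the screening result, define
\[
\Delta_h(\tau)=\inf_{a\in L^2(\mu)}\Big\{\Big\|h(Y)-\int a(t)z_t\,d\mu(t)\Big\|+\sqrt\tau\,\|a\|\Big\}.
\]
This quantity depends only on $h$ and $\mu$. Appendix C shows that $\Delta_h(\tau)\to0$ as $\tau\to0$ whenever $h(Y)$ is centered and square integrable.

\begin{theorem}\label{thm3}
Let $p\ge2$ and $\gamma>0$. Suppose that every $S$ with $|S|\le d$ satisfies (C1), (C2) and $b_m(S)\le Bm^{-\gamma}$ for all $m\ge2$. There is a constant $C$, depending only on $\gamma,r,B,\lambda$ and $\sigma_Y$, with the following property. If $n\ge C\tau^{-C}\log p$, then with probability at least $1-p^{-d}$ we have $|\hI|\le2/\tau$, and both statements below hold.
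\begin{enumerate}
\item[(a)] For all centered, square integrable $h(Y)$ and $g_1(X_1),\dots,g_p(X_p)$,
\[
\|h(Y)-\Pi_{\hI}h(Y)\|^2\le\Big\|h(Y)-\sum_{k=1}^pg_k\Big\|^2+2\Delta_h(\tau)\sum_{k=1}^p\|g_k\| .
\]
\item[(b)] Suppose that (\ref{model}) holds, that (C2) holds for all sets of size at most $d+|\mathcal I|$, and that
\[
\lambda\min_{k\in\mathcal I}\|f_k\|^2>\Delta_h(\tau)\sum_{k\in\mathcal I}\|f_k\| .
\]
Then the sure screening property $\hI\supseteq\mathcal I$ holds.
\end{enumerate}
\end{theorem}

Part (a) says that one selected set serves every transformation of the response at once. In part (b), the signal condition concerns the components $f_k$ themselves, whereas Fan and Lv (2008), Li et al.\ (2012) and Chen (2020) need a lower bound on marginal association. The sample size is polynomial in $d$. An error bound of order $n^{-1/d}$ would give a requirement exponential in $d$.

\section{Examples}

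\subsection{Example 1: Gaussian Copula Designs}

Suppose that $X_S$ has a Gaussian copula whose correlation matrix has smallest eigenvalue at least $\lambda$. Entrywise powers of that matrix satisfy the same bound by Schur's product theorem. A Hermite expansion therefore gives (C2); see also Guo and Zhang (2022).

Each correlation satisfies $|\rho|\le1-\lambda$. With $x$ and $y$ the normal quantiles of $u$ and $v$,
\[
c_{kl}(u,v)=(1-\rho^2)^{-1/2}\exp\Big\{\frac{y^2}2-\frac{(y-\rho x)^2}{2(1-\rho^2)}\Big\}.
\]
By symmetry, $c_{kl}(u,v)\le Ce^{x^2/2}\le C/\{u(1-u)\}$. Also $\|c_{kl}\|_r$ is finite when $(r-1)|\rho|<1$. Thus (C1) holds with $r=2+\lambda$.

As a function of $u$, the density is unimodal, so its total variation is at most $Ce^{y^2/2}$. Its $L^2$ norm is at most $Ce^{y^2/4}$. The geometric mean of the two resulting bounds is $[c_{kl}(\cdot,v)]_n\le Cn^{-1/4}e^{3y^2/8}$. Since $(5/4)(3/8)<1/2$, the second term of $b_n(S)$ is $O(n^{-1/2})$. All constants depend only on $\lambda$. This covers the design with correlations $0.5^{|k-l|}$ used by Chen (2020), for every $p$.

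\subsection{Example 2: Oscillatory and Masked Predictors}

Let $X$ be Gaussian with standard margins and correlations $0.5^{|k-l|}$. Let $Y=\sum_{k\in\mathcal I}f_k(X_k)+\epsilon$, with $\mathcal I$ fixed, fixed Lipschitz components such as $3\sin(8x)$, and an independent standard normal error. Then $x\mapsto\pr(Y\ge t\mid X_k=x)$ is Lipschitz, uniformly in $k$ and $t$. Its total variation on $|x|\le\sqrt{2\log n}$ is $O(\sqrt{\log n})$, and the expected number of observations outside this interval is bounded. Hence $[m_{k,t}]_n^2=O(n^{-1}\log n)$ and $b_n(S)=O(n^{-1/2})$.

For a sufficiently small fixed $\tau$, Theorem~\ref{thm3} now shows that all nonconstant components are retained with probability tending to one, provided $p\to\infty$ and $\log p=o(n)$. This includes $Y=X_1-0.5X_2+\epsilon$. In that model the active predictor $X_2$ is independent of $Y$, so its marginal Chatterjee statistic has the same law as that of pure noise.

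\section{Summary}

We have extended Chatterjee's coefficient to sets of predictors by inverting the Manhattan distance matrix of the ranks. Under (C1) and (C2), the extension is consistent without tuning, its rate has no dimension in the exponent, and its null limit does not depend on the design.

The method has limits. Its target is additive, so it does not see interactions that are orthogonal to all additive functions. For a binary response, Theorem~\ref{thm3} concerns the best additive approximation to $\pr(Y=1\mid X)$. We do not claim that the predictors in this approximation are those of a logistic additive model under a dependent design. The exponent of $q$ in Theorem~\ref{thm1} has not been optimized, direct evaluation of (\ref{def}) needs a matrix inversion, and we report no numerical study. A central limit theorem under dependence remains open.

\appendix

\section{Proof of Theorem~\ref{thm1}}

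Take $S=\{1,\dots,q\}$. A function of $(X,Y)$ and its vector of sample values are denoted by the same letter. Path $k$ joins the observations in increasing order of $X_k$, and $L_k$ is its Laplacian. For $y\perp1$, both $y^\top L_k^+y$ and $y^\top K_{\{k\}}y$ equal the sum of the squared partial sums of $y$ along the path. Hence $K_S=\sum_kL_k^+$. By Lagrange duality, $M=K_S^+$ is the parallel sum of the Laplacians (Anderson and Duffin 1969):
\begin{equation}\label{par}
z^\top Mz=\min\Big\{\sum_ku_k^\top L_ku_k:\ u_k\in\mathbb R^n,\ \sum_ku_k=z\Big\}.
\end{equation}
The choice $u_k=z/q$ gives $\|M\|_\op\le4/q$.

The nonzero eigenvalues of $L_k^+$ are $\{4\sin^2(\pi j/2n)\}^{-1}\le n^2/(4j^2)$, and at most $(n-1)/(2q)$ of them exceed $q^2$. So at least $(n-1)/2$ nonzero eigenvalues of $K_S$ are at most $q^3$. With $\tM=(n-1)M/\tr M$, it follows that
\begin{equation}\label{crude}
\tr M\ge\frac{n-1}{2q^3},\qquad \tM\preceq2q^3M,\qquad\|\tM\|_\op\le8q^2 .
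\end{equation}
If $\mu_n$ is the empirical law of the responses, then (\ref{def}) reads
\begin{equation}\label{ratio}
1-\widehat\xi(S)=\frac{\int z_t^\top\tM z_t\,d\mu_n(t)}{\int z_t^\top Hz_t\,d\mu_n(t)}\in[0,8q^2].
\end{equation}
We may therefore assume that $n$ is large and $q\le\sqrt n$. The core of the proof is the following lemma.

\begin{lemma}\label{lem}
Assume (C1) and (C2). Let $e$ and $w$ be functions of $(X,Y)$ such that $E(e\mid X_k)=0$ for $k\in S$, and $\|e\|_s+\|w\|_s\le C_sq^{C_s}$ for every $s<\infty$. Then for every $\kappa<1/2$,
\[
E\,|n^{-1}e^\top\tM w-E(ew)|\le Cq^Cn^{-\kappa},
\]
where $C$ depends only on $\kappa,B,\lambda$ and the constants $C_s$.
\end{lemma}

If $q=1$, then $\tM=L_1/2$. Apart from two end terms, $e^\top\tM w-e^\top w$ is then a sum over edges whose terms are centered and $1$-dependent given the predictor. The lemma follows in this case, so let $q\ge2$. Steps 1--4 prove the lemma, and Step 5 deduces the theorem.

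\medskip\noindent\textbf{Step 1:} Bound an auxiliary Gaussian field.

\smallskip\noindent\underline{Step 1.1:} A good event.

Divide $[0,1]$ into $J=\lfloor n/(q\log^2n)\rfloor$ equal bins. Let $\mathcal V$ be the space of functions $\sum_kg_k(U_k)$ with each $g_k$ constant on bins. Fix a small $\delta>0$ and a large $D$, and put $T=Cq^Cn^\delta$ with $C$ large enough. Let $\mathcal G$ be the event that the following hold for the sample, and for every subsample obtained by deleting one or two observations:
\begin{enumerate}
\item[(i)] in each coordinate, all spacings in $[0,1]$ are at most $n^{-1}\log^2n$, and each bin has at most $2n/J$ points;
\item[(ii)] every $g\in\mathcal V$ has empirical second moment at least $\|g\|^2/2$;
\item[(iii)] $|e_i|+|w_i|\le T$ for all $i$.
\end{enumerate}
Then $\pr(\mathcal G^c)\le Cn^{-D}$. Part (i) follows from binomial tail bounds, and (iii) from Markov's inequality with a high moment. For (ii), condition (C2) gives $\|g\|_\infty^2\le R\|g\|^2$ on $\mathcal V$, with $R=(q+1)J/\lambda$. By the matrix Chernoff inequality (Tropp 2012), (ii) fails for a sample of size $m$ with probability at most $\dim(\mathcal V)\exp\{-m/(8R)\}$.

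In Steps 1--4, the symbols $\lesssim$ and $O(\cdot)$ hide a factor $C(qT\log n)^{C_0}$, where $C_0$ is an absolute constant. For small $\delta$, this factor is at most $Cq^Cn^{1/2-\kappa}$. Every quantity below is always bounded by an absolute power of $n(1+\max_i|e_i|+\max_i|w_i|)$. For large $D$, the Cauchy--Schwarz inequality thus shows that $\mathcal G^c$ contributes $O(n^{-2})$ to each expectation. Pointwise bounds are understood to hold on $\mathcal G$.

\smallskip\noindent\underline{Step 1.2:} A Poincar\'e inequality.

Let $\mathcal N=\{(c_11,\dots,c_q1):\sum_kc_k=0\}$. We claim that
\begin{equation}\label{poin}
|u|^2\lesssim\sum_ku_k^\top L_ku_k+\Big|\sum_ku_k\Big|^2\qquad\text{for all }u=(u_1,\dots,u_q)\perp\mathcal N .
\end{equation}
Let $g_k$ be the step function formed by the bin averages of $u_k$, let $\bar g_k=\int_0^1g_k$, and let $c=\sum_k\bar g_k$. By (i),
\[
|u_k-g_k|^2\le(2n/J)^2u_k^\top L_ku_k,\qquad|g_k-\bar g_k1|^2\le2n\var(g_k).
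\]
By (ii) and (C2), $n\{c^2+\lambda\sum_k\var(g_k)\}\le C|\sum_kg_k|^2$. Together these bound $\sum_k|u_k-(\bar g_k-c/q)1|^2$ by the right side of (\ref{poin}). The constants $\bar g_k-c/q$ sum to zero, so the claim follows.

\smallskip\noindent\underline{Step 1.3:} The Gaussian field.

Let $\varepsilon=n^{-1/2}$, $\Lambda_k=L_k+\varepsilon I$ and $\nu\in[0,1]$. Given the sample, take independent $u_k\sim N(0,\Lambda_k^{-1})$ and put $Z=\sum_ku_k+\sqrt\nu\,Z'$, where $Z'$ is an independent standard normal vector. The precision matrix of $Z$ is
\[
M^\nu=\Big(\nu I+\sum_k\Lambda_k^{-1}\Big)^{-1}.
\]
Positive $\nu$ is needed only in Appendix B. Let $\Gamma$, with blocks $\Gamma_{kl}$, be the covariance matrix of $u$ given $Z$.

For $\nu>0$, the quadratic form of $\Gamma^{-1}$ is $\sum_ku_k^\top\Lambda_ku_k+\nu^{-1}|\sum_ku_k|^2$, and the case $\nu=0$ is a limit. So $\Gamma$ acts as $\varepsilon^{-1}$ on $\mathcal N$, and it has norm $O(1)$ on $\mathcal N^\perp$ by (\ref{poin}). The projection onto $\mathcal N$ has diagonal entries at most $1/n$. Therefore
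\begin{equation}\label{col}
\text{every column of $\Gamma$ has Euclidean norm }O(1).
\end{equation}

The form $z^\top M^0z$ is given by (\ref{par}) with $\Lambda_k$ in place of $L_k$. For $z=w$, its minimizer $\widehat u$ is the conditional mean of $u$ given $Z=w$, and it is orthogonal to $\mathcal N$. The minimizer in (\ref{par}) can also be chosen orthogonal to $\mathcal N$. Applying (\ref{poin}) to both minimizers gives
\begin{equation}\label{mass}
|\widehat u|^2\lesssim n,\qquad\|M^0-M\|_\op\lesssim\varepsilon .
\end{equation}
All of this applies to the subsamples as well, with the same $\varepsilon$.

\medskip\noindent\textbf{Step 2:} Insert one observation.

Fix $i$, and mark objects built from the sample without $i$ by a minus sign. On path $k$, observation $i$ falls between two vertices. Let $\bar u_k$ be the average and $y_k$ the difference of the values of $u_k$ at those vertices, and write $x_k=u_k(i)$. Inserting vertex $i$ adds
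\[
2(x_k-\bar u_k)^2-y_k^2/2+\varepsilon x_k^2
\]
to the quadratic form of $\Lambda_k^-$. If $i$ falls beyond an end of the path, we let $\bar u_k$ be the end value, put $y_k=0$, and replace the factor $2$ by $1$.

The law of $u$ given $(Z_j)_{j\ne i}$ is therefore obtained in two moves. First, take the conditional law for the reduced sample, and let $x_k$ be $\bar u_k$ plus an independent centered normal variable of variance $1/2$, or $1$ at an end. Write $\langle\cdot\rangle^-$ and $\cov^-$ for means and covariances under this law. Second, reweight by $\exp(-\zeta^\top\Omega\zeta/2)$, where
\[
\zeta=(x_1,y_1,\dots,x_q,y_q)^\top,\qquad\Omega=\diag(\varepsilon,-\tfrac12,\dots,\varepsilon,-\tfrac12).
\]
Mark the resulting law by $(i)$. Put $\Sigma=\cov^-(\zeta)$ and $W=\Omega(I+\Sigma\Omega)^{-1}$. For linear functionals $\alpha$ and $\beta$ of $u$,
\begin{equation}\label{tilt}
\begin{split}
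\langle\alpha\rangle^{(i)}&=\langle\alpha\rangle^--\cov^-(\alpha,\zeta)\,W\langle\zeta\rangle^-,\\
\cov^{(i)}(\alpha,\beta)&=\cov^-(\alpha,\beta)-\cov^-(\alpha,\zeta)\,W\cov^-(\zeta,\beta).
\end{split}
\end{equation}

Before conditioning, the $y_k$ of the reduced sample are independent with variances at most one. Hence $\cov^-(y)\preceq I$ and $I+\Sigma^{1/2}\Omega\Sigma^{1/2}\succeq I/2$. Since
\[
W=\Omega-\Omega\Sigma^{1/2}(I+\Sigma^{1/2}\Omega\Sigma^{1/2})^{-1}\Sigma^{1/2}\Omega ,
\]
(\ref{col}) shows that $W$ and $(I+\Sigma\Omega)^{-1}=I-\Sigma W$ have norm $O(1)$. All coordinates of $u$ thus have variance $O(1)$ under $(i)$. Define
\[
v_k(i)=\var^{(i)}x_k,\qquad s_k(i)=\nu+\sum_{l\ne k}v_l(i),\qquad V_i=\var^{(i)}Z_i=1/M^\nu_{ii}.
\]
Given all other coordinates, $x_k$ has variance at least $1/(2+\varepsilon)$. So these three quantities lie in $[1/3,\bar s]$ for a deterministic $\bar s$ with $q\le\bar s\lesssim1$.

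Call two vertices \emph{near} on a path if they are at most $\ell=\lceil\bar s\log^2n\rceil$ steps apart. Let $\theta_i$ be the largest value of $|\Gamma^-_{kl}(j,j')|$ over $k\ne l$, $j$ near $i$ on path $k$, and $j'$ near $i$ on path $l$. We claim that
\begin{equation}\label{theta}
E\theta_i^2\lesssim1/n .
\end{equation}
Condition on the reduced sample. For fixed $k\ne l$, the sum of the squares of these entries is a function $\phi(U_{ik},U_{il})$. By (\ref{col}) and the spacing bound, $\phi\lesssim1$ and $\int\phi(u,v)\,dv\lesssim1/n$ for every $u$. Observation $i$ is independent of the reduced sample, so (C1) gives
\[
\iint\phi\,c_{kl}\lesssim\int_0^1\min\Big\{1,\frac1{nu(1-u)}\Big\}du\lesssim\frac1n .
\]
This proves (\ref{theta}).

Let $\Sigma_0$ keep only the $2\times2$ diagonal blocks of $\Sigma$, and define $W_0$ from $\Sigma_0$. The matrix $W_0$ is block diagonal and obeys the same norm bound as $W$. Also $W-W_0=-W(\Sigma-\Sigma_0)W_0=O(\theta_i)$. Substitution in (\ref{tilt}) yields
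\begin{equation}\label{cross}
\cov^{(i)}\{x_l,u_k(j)\}=O(\theta_i)\quad\text{if $l\ne k$ and $j$ is near $i$ on path $k$},
\end{equation}
including the case $j=i$. In particular, $V_i=v_k(i)+s_k(i)+O(\theta_i)$.

\medskip\noindent\textbf{Step 3:} Show that the variances $V_i$ are almost constant.

\smallskip\noindent\underline{Step 3.1:} An equation on each path.

Fix $k$ and put $\beta=M^\nu\Lambda_k^{-1}$. The identity $\Gamma_{kk}=\Lambda_k^{-1}-\Lambda_k^{-1}M^\nu\Lambda_k^{-1}$ gives $\Lambda_k\Gamma_{kk}=I-\beta$. The variable $V_i(M^\nu Z)_i$ is the residual of $Z_i$ given the other $Z_j$, so
\[
\beta_{ij}=\cov^{(i)}\{Z_i,u_k(j)\}/V_i=O(1).
\]
Now condition further on $Z_i$ and use (\ref{cross}). For $j$ near $i$ on path $k$,
\begin{equation}\label{gam}
\Gamma_{kk}(i,j)=\cov^{(i)}\{x_k,u_k(j)\}-\cov^{(i)}(x_k,Z_i)\beta_{ij}=s_k(i)\beta_{ij}+O(\theta_i).
\end{equation}
Let $G=\{\Lambda_k+\diag(1/s_k)\}^{-1}$. Then $G^{-1}\Gamma_{kk}=I+F$, where $F_{ij}=O(\theta_i)$ for near pairs and $F_{ij}=O(1)$ for all pairs.

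Expanding $G$ in a Neumann series around the diagonal of $G^{-1}$ shows that $|G_{ij}|\lesssim\{1+1/(2\bar s)\}^{-m}$ for vertices $m$ steps apart. Hence $\Gamma_{kk}(i,i)=G_{ii}+O(\eta_k(i))$, where
\[
\eta_k(i)=\varepsilon+\max\{\theta_j:j\text{ is near $i$ on path }k\}.
\]

Consider a single field with law $N(0,\Lambda_k^{-1})$, observed at each $j\ne i$ with independent noise of variance $s_k(j)$. Let $\Phi_k(i)$ be the conditional variance of its value at $i$. Then $1/G_{ii}=1/\Phi_k(i)+1/s_k(i)$ and $1/3\le\Phi_k(i)\le1+\bar s$. On the other hand, (\ref{gam}) with $j=i$ gives
\begin{equation}\label{gamdiag}
\Gamma_{kk}(i,i)=\{1/v_k(i)+1/s_k(i)\}^{-1}+O(\theta_i).
\end{equation}
Comparing the two expressions, we obtain
\begin{equation}\label{sc}
v_k(i)=\Phi_k(i)+O(\eta_k(i)).
\end{equation}

\smallskip\noindent\underline{Step 3.2:} Stability of the equation.

Let $v_*$ be the positive root of $4v^2=(q+1)v+\nu$, and put
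\[
s_*=\nu+(q-1)v_*,\qquad V_*=\nu+qv_*,\qquad\vartheta=1-\frac1{2v_*}.
\]
Then $s_*=\vartheta/(1-\vartheta)^2$. For integers $m\ne0$, define the weights
\[
\pi_m=\tfrac12(1-\vartheta)\vartheta^{|m|-1}=(v_*/s_*)\vartheta^{|m|}.
\]
They satisfy $\sum\pi_m=1$ and $\sum\pi_m^2=1/(8v_*-2)\le1/(2q)$. Summing geometric series also gives
\begin{equation}\label{fix}
v_*=\frac1{2(1-\vartheta^2)}+s_*\sum_{m\ne0}\pi_m^2,\qquad
\frac1{v_*}=\frac{2(1-\vartheta)}{1+\vartheta}+\frac1{s_*}\sum_{m\ne0}\vartheta^{2|m|}.
\end{equation}

Suppose that $i$ is not near an end of path $k$, and let $j_m$ be the vertex at signed distance $m$ from $i$. The sums below run over $0<|m|\le\ell$. This truncation costs $O(\varepsilon)$, since $\vartheta^\ell\le e^{-c\log^2n}$.

For an upper bound on $\Phi_k(i)$, predict the field at $i$ by averaging the observations with weights $\pi_m$, moving the omitted weight to $m=\pm\ell$. The variance of a contrast under $\Lambda_k^{-1}$ is at most its quadratic form under $L_k^+$, which is the sum of its squared partial sums. Hence
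\[
\Phi_k(i)\le\frac1{2(1-\vartheta^2)}+\sum_m\pi_m^2s_k(j_m)+O(\varepsilon).
\]
For a lower bound, use the Schur complement formula
\[
1/\Phi_k(i)=\min\Big\{\varphi^\top\Lambda_k\varphi+\sum_{j\ne i}\varphi_j^2/s_k(j):\ \varphi_i=1\Big\}.
\]
The choice $\varphi_{j_m}=\vartheta^{|m|}$ for $|m|\le\ell$, and zero elsewhere, gives
\[
\frac1{\Phi_k(i)}\le\frac{2(1-\vartheta)}{1+\vartheta}+\sum_m\frac{\vartheta^{2|m|}}{s_k(j_m)}+O(\varepsilon).
\]
By the Cauchy--Schwarz inequality, $s_*^2/s_k(j)\le\nu+\sum_{l\ne k}v_*^2/v_l(j)$. Combining these bounds with (\ref{sc}) and (\ref{fix}), we find
\begin{align*}
v_k(i)-v_*&\le\sum_m\pi_m^2\sum_{l\ne k}\{v_l(j_m)-v_*\}+O(\eta_k(i)),\\
\frac1{v_k(i)}-\frac1{v_*}&\le\sum_m\pi_m^2\sum_{l\ne k}\Big\{\frac1{v_l(j_m)}-\frac1{v_*}\Big\}+O(\eta_k(i)).
\end{align*}

Both inequalities involve the same nonnegative matrix, indexed by pairs $(i,k)$. Its row and column sums are at most $(q-1)/(2q)$, so its operator norm is less than $1/2$. Take positive parts and then Euclidean norms in each inequality. There are only $O(1)$ pairs $(i,k)$ with $i$ near an end of path $k$. The first inequality controls deviations above $v_*$ and the second controls deviations below it, so
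\[
\sum_{i,k}\{v_k(i)-v_*\}^2\lesssim1+\sum_{i,k}\eta_k(i)^2\lesssim1+\sum_i\theta_i^2 .
\]
By (\ref{theta}), (\ref{cross}) and (\ref{gamdiag}), we conclude that
\begin{equation}\label{local}
E\sum_i(V_i-V_*)^2+E\sum_{i,k}\{\Gamma_{kk}(i,i)-v_*s_*/V_*\}^2\lesssim1 .
\end{equation}
The same bound holds for a sample with one observation deleted.

\medskip\noindent\textbf{Step 4:} Prove Lemma~\ref{lem}.

Set $\nu=0$, so that $V_*=q(q+1)/4$, and condition the Gaussian fields on the values $Z_j=w_j$. With $\widehat w_i=\langle Z_i\rangle^{(i)}$ we have $(M^0w)_i=(w_i-\widehat w_i)/V_i$. Thus
\begin{equation}\label{dec}
V_*e^\top M^0w=e^\top w-\sum_ie_i\widehat w_i+\sum_ie_i(V_*-V_i)(M^0w)_i .
\end{equation}
The last sum has mean absolute value $O(\sqrt n)$, by (\ref{local}) and $|M^0w|\lesssim\sqrt n$.

\smallskip\noindent\underline{Step 4.1:} The prediction $\widehat w_i$ is almost additive.

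Put $A_i=\sum_k\langle\bar u_k\rangle^-$ and $a_i=|\langle\zeta\rangle^-|$. Given the reduced sample, $A_i$ is an additive function of the predictors of observation $i$. By (\ref{mass}) and the spacing bound, $Ea_i^2\lesssim1$. By (\ref{tilt}),
\[
|\widehat w_i-A_i|\lesssim a_i\sum_k|\cov^-(x_k,\zeta)\,\Omega| .
\]
The entries of $\cov^-(x_k,\zeta)\Omega$ are $O(\varepsilon+\theta_i)$, except for $-\cov^-(\bar u_k,y_k)/2$. Now $\cov^-(\bar u_k,y_k)$ is half the difference between the diagonal entries of $\Gamma^-_{kk}$ at the two vertices next to $i$. Its mean square is $O(1/n)$, by the spacing bound and (\ref{local}) for the reduced sample. The Cauchy--Schwarz inequality gives
\begin{equation}\label{add}
E|\widehat w_i-A_i|\lesssim n^{-1/2}.
\end{equation}

\smallskip\noindent\underline{Step 4.2:} The sum $\sum_ie_iA_i$ is small.

We first bound the effect of one observation on the fit. The passage from $\widehat u^-$ to $\widehat u$ consists of (\ref{tilt}) followed by conditioning on $Z_i=w_i$. It changes each old coordinate $\alpha$ by $\cov^-(\alpha,\zeta)b$, for a common vector $b$ with $|b|\lesssim1+a_i$. By (\ref{col}), the vector of these changes has norm $O(1+a_i)$. The new values $\widehat u_k(i)$ are also $O(1+a_i)$.

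Extend each fitted component to $[0,1]$ by averaging its values at the two adjacent sample points, using the end value beyond the extremes. By the spacing bound, inserting one observation changes the resulting additive function by $O(1/n)$ in expected squared $L^2$ norm. Let $A_i^{(j)}$ be computed like $A_i$, but with observation $j$ also deleted. The same argument for sample sizes $n-1$ and $n-2$ gives
\[
E(A_i-A_i^{(j)})^2\lesssim1/n .
\]

Because $E(e\mid X_k)=0$ for every $k$, both $e_iA_i$ and $e_iA_i^{(j)}$ have mean zero given all observations other than $i$. The second does not depend on observation $j$. Hence, for $i\ne j$,
\[
E(e_iA_ie_jA_j)=E\{e_i(A_i-A_i^{(j)})\,e_j(A_j-A_j^{(i)})\}=O(1/n).
\]
Also $E(e_iA_i)^2\lesssim1$, so $E(\sum_ie_iA_i)^2\lesssim n$.

Together with (\ref{dec}) and (\ref{add}), this gives $E|n^{-1}V_*e^\top M^0w-E(ew)|\lesssim n^{-1/2}$. By (\ref{mass}), we may replace $M^0$ by $M$. Finally, (\ref{local}) and (\ref{mass}) give $E|V_*\tr M/(n-1)-1|\lesssim n^{-1/2}$. In view of (\ref{crude}), we may then replace $V_*M$ by $\tM$. This proves the lemma.

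\medskip\noindent\textbf{Step 5:} Deduce the theorem.

\smallskip\noindent\underline{Step 5.1:} A fixed threshold $t$.

Write $f=\Pi_Sz_t=\sum_kf_k(U_k)$ with centered components. By (C2), $\sum_k\|f_k\|^2\le1/\lambda$. The normal equations are
\begin{equation}\label{normal}
f_k=m_{k,t}-\sum_{l\ne k}P_{kl}f_l,\qquad P_{kl}g(u)=\int c_{kl}(u,v)g(v)\,dv .
\end{equation}
By (C1) and H\"older's inequality, $\|P_{kl}g\|_r\le B\|g\|$. Jensen's inequality $|P_{kl}g|^{s/2}\le P_{kl}|g|^{s/2}$ extends this to $\|P_{kl}g\|_{sr/2}\le B\|g\|_s$ for $s\ge2$. Since $r>2$ and $|m_{k,t}|\le1$, iterating (\ref{normal}) gives $\|f_k\|_s\le C_sq^{C_s}$ for every $s$, uniformly in $t$. Minkowski's and H\"older's inequalities in (\ref{normal}) also give
\[
[f_k]_n\le[m_{k,t}]_n+\sum_{l\ne k}\|f_l\|_5\Big\{\int[c_{kl}(\cdot,v)]_n^{5/4}dv\Big\}^{4/5}.
\]

Apply Lemma~\ref{lem} with $e=z_t-f$ and $w=z_t+f$. Here $E(ew)=\|z_t-\Pi_Sz_t\|^2$ and
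\[
z_t^\top\tM z_t=e^\top\tM w+f^\top\tM f .
\]
By (\ref{par}) and (\ref{crude}), $E(f^\top\tM f)/n\le2q^3\sum_k[f_k]_n^2$. So the error $\mathcal E(t)=|n^{-1}z_t^\top\tM z_t-\|z_t-\Pi_Sz_t\|^2|$ satisfies
\begin{equation}\label{err}
E\int\mathcal E\,d\mu\le Cq^C\{n^{-\kappa}+b_n(S)\}.
\end{equation}

\smallskip\noindent\underline{Step 5.2:} Empirical thresholds.

Let $a=n^{-1}\log^2n$. Taking successive quantiles, partition the line into intervals $I_j=(t_{j-1},t_j]$ and one remainder. This can be done so that $\mu(I_j)\ge a$, while the remainder and the interior of each $I_j$ have $\mu$-mass at most $a$. With probability $1-O(1/n)$, we have $\mu_n(I_j)\le2\mu(I_j)$ for all $j$, and the remainder and each interior have $\mu_n$-mass at most $2a$.

For $t<t'$ in $I_j$, the indicators $I(Y\ge t)$ and $I(Y\ge t')$ differ only when $Y$ lies in the interior of $I_j$. By (\ref{crude}) and $\tM1=0$, the function $\mathcal E$ therefore oscillates by at most $Cq^2\sqrt a$ on $I_j$. On the event just described,
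\[
\int\mathcal E\,d\mu_n\le2\int\mathcal E\,d\mu+Cq^2\sqrt a .
\]
Since $\mathcal E\le Cq^2$ always, (\ref{err}) holds with $\mu_n$ in place of $\mu$.

The average $\int\|z_t-\Pi_Sz_t\|^2d\mu_n$ differs from $\sigma_Y^2\{1-\xi(S)\}$ by at most $Cn^{-1/2}$ in mean. By the Dvoretzky--Kiefer--Wolfowitz inequality, $n^{-1}\int z_t^\top Hz_t\,d\mu_n$ differs from $\sigma_Y^2$ by at most $Cn^{-1/2}$ in mean. The ratio (\ref{ratio}) is bounded by $8q^2$, so the theorem follows. $\hfill\square$

\section{Proof of Theorem~\ref{thm2}}

Here $q$ is fixed, and $O(\cdot)$ has its usual meaning.

\medskip\noindent\textbf{Step 1:} Compute the first two spectral moments.

Let $q\ge2$. By (\ref{local}), $n^{-1}\tr M^\nu\to1/V_*(\nu)$ in probability for each $\nu\in[0,1]$. With (\ref{mass}), the case $\nu=0$ proves the first assertion.

Since $M^\nu=M^0(I+\nu M^0)^{-1}$ and $\|M^0\|_\op\le5$,
\[
|\nu^{-1}\tr(M^0-M^\nu)-\tr\{(M^0)^2\}|\le125\,\nu n .
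\]
Let $n\to\infty$ and then $\nu\to0$. This gives $n^{-1}\tr(\tM^2)\to V_*'(0)$. Differentiating $4v_*^2=(q+1)v_*+\nu$ gives $v_*'(0)=1/(q+1)$, so $V_*'(0)=1+q/(q+1)$.

Put $Q=\tM-H$. Then $\tr Q=0$, $\|Q\|_\op=O(1)$, and, in probability,
\begin{equation}\label{Q}
\frac1n\sum_iQ_{ii}^2\to0,\qquad\frac1n\sum_{i\ne j}Q_{ij}^2\to\frac q{q+1}.
\end{equation}
For $q=1$, all these statements follow directly from $M=L_1$.

\medskip\noindent\textbf{Step 2:} Reduce to a degenerate quadratic form.

Assume independence and condition on the predictors. Let $\mathcal W(t)=n^{-1/2}z_t^\top Qz_t$. By (\ref{ratio}),
\[
\sqrt n\,\widehat\xi(S)=-\{\sigma_Y^2+o_p(1)\}^{-1}\int\mathcal W\,d\mu_n .
\]
Let $\mathcal W_l$ be defined like $\mathcal W$, with row and column $l$ of $Q$ set to zero. The rows of $Q$ have bounded norm. Hence $\mathcal W-\mathcal W_l$ has mean square $O(1/n)$, both at a fixed $t$ and at $t=Y_l$.

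The variable $\chi_l=\mathcal W_l(Y_l)-\int\mathcal W_l\,d\mu$ has mean zero given the other responses. Its second moment is bounded, because $\tr Q=0$ and $\tr(Q^2)=O(n)$. Deleting a second index $l'$ changes $\chi_l$ by $O(n^{-1/2})$ in $L^2$, so $E\chi_l\chi_{l'}=O(n^{-1/2})$. Thus $n^{-1}\sum_l\chi_l\to0$ in probability, and we may replace $\mu_n$ by $\mu$.

Now $\int\mathcal W\,d\mu=n^{-1/2}\sum_{i,j}Q_{ij}\psi(Y_i,Y_j)$. The diagonal part has mean zero, and its variance tends to zero by (\ref{Q}).

\medskip\noindent\textbf{Step 3:} Apply a central limit theorem.

The kernel $\psi$ is bounded and has mean zero in each argument. By (\ref{Q}), the conditional variance of $\Psi=\sum_{i\ne j}Q_{ij}\psi(Y_i,Y_j)$ is asymptotic to $2nq\,\omega_Y^2\sigma_Y^4/(q+1)$. De Jong (1987) showed that such a sum is asymptotically normal under two conditions: the terms involving any one index carry a vanishing share of the variance, and the standardized fourth moment tends to $3$. The first condition holds because the rows of $Q$ have bounded norm.

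For the second, $E\Psi^4-3(E\Psi^2)^2$ is a sum over connected multigraphs with four edges and no vertex of degree one. These are a quadruple edge, two double edges with a common vertex, a triangle with one double edge, and a four-cycle. The first three contribute $O(n)$ by the row bounds. The four-cycles contribute a constant multiple of $\tr(Q_0^4)+O(n)=O(n)$, where $Q_0$ is $Q$ without its diagonal. Hence the second condition holds. The limit does not depend on the predictors, so it also holds unconditionally. $\hfill\square$

\section{Proof of Theorem~\ref{thm3}}

\noindent\textbf{Step 1:} Establish uniform accuracy.

Apply Theorem~\ref{thm1} with $\kappa=1/4$ to each group. If $n\ge C\tau^{-C}\log p$ with $C$ large enough, the mean error in each group is at most $\tau/16$ whenever $|S|\le d$. By Markov's and Hoeffding's inequalities,
\[
\pr\{|\widetilde\xi(S)-\xi(S)|>\tau/4\}\le e^{-N/8}\le p^{-2d}.
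\]
There are at most $p^d$ nonempty sets of size at most $d$. So, with probability at least $1-p^{-d}$, all their errors are at most $\tau/4$.

On this event, each accepted step increases $\xi$ by at least $\tau/2$. By induction, the current set never has more than $2/\tau$ elements, and every set examined has at most $d$ elements. When the procedure stops,
\begin{equation}\label{stop}
\xi(\hI\cup\{k\})-\xi(\hI)\le3\tau/2\qquad\text{for all }k .
\end{equation}

\medskip\noindent\textbf{Step 2:} Prove (a) and (b).

The argument follows the usual analysis of greedy approximation (e.g., Barron et al.\ 2008). Write $h=h(Y)$ and $e=h-\Pi_{\hI}h$. The operator $P_k=\Pi_{\hI\cup\{k\}}-\Pi_{\hI}$ is an orthogonal projection. By (\ref{stop}) and $\sigma_Y^2\le1/4$, we have $\int\|P_kz_t\|^2d\mu(t)\le\tau$. The Cauchy--Schwarz inequality then gives $\|P_kh\|\le\Delta_h(\tau)$. For $g=\sum_kg_k(X_k)$, it follows that
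\begin{equation}\label{greedy}
E(eg)=\sum_kE(g_kP_kh)\le\Delta_h(\tau)\sum_k\|g_k\| .
\end{equation}
Since $\|h-g\|^2\ge2E\{e(h-g)\}-\|e\|^2=\|e\|^2-2E(eg)$, this proves (a).

Under (\ref{model}), let $f=\sum_{k\in\mathcal I}f_k$. Then $h-f$ is orthogonal to all additive functions, so $E(ef)=\|f-\Pi_{\hI}f\|^2$. Condition (C2) for $\hI\cup\mathcal I$ and (\ref{greedy}) give
\[
\lambda\sum_{k\in\mathcal I\setminus\hI}\|f_k\|^2\le\|f-\Pi_{\hI}f\|^2\le\Delta_h(\tau)\sum_{k\in\mathcal I}\|f_k\| .
\]
The signal condition forces $\mathcal I\setminus\hI$ to be empty, which proves (b).

\medskip\noindent\textbf{Step 3:} Show that $\Delta_h(\tau)\to0$.

It suffices to show that the mixtures $\int a(t)z_t\,d\mu(t)$ are dense among centered, square integrable functions of $Y$. Suppose that such a function $\varphi(Y)$ is orthogonal to all of them. Then $E\{\varphi(Y)I(Y\ge t)\}=0$ for $t$ in a set of $\mu$-measure one. Up to a $\mu$-null set, every half-line $[t,\infty)$ is empty or a monotone limit of half-lines with endpoints in that set. The identity therefore holds for all $t$, and $\varphi(Y)=0$ almost surely. $\hfill\square$

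\section*{References}

\refmark Anderson, W. N. and Duffin, R. J. (1969). Series and parallel addition of matrices. \textit{Journal of Mathematical Analysis and Applications}, \textbf{26}, 576--594.

\refmark Azadkia, M. and Chatterjee, S. (2021). A simple measure of conditional dependence. \textit{The Annals of Statistics}, \textbf{49}, 3070--3102.

\refmark Azadkia, M., Chen, L., and Han, F. (2025). Bias correction for Chatterjee's graph-based correlation coefficient. \textit{arXiv preprint}.

\refmark Barron, A. R., Cohen, A., Dahmen, W., and DeVore, R. A. (2008). Approximation and learning by greedy algorithms. \textit{The Annals of Statistics}, \textbf{36}, 64--94.

\refmark Bauerschmidt, R., Huang, J., and Yau, H.-T. (2019). Local Kesten--McKay law for random regular graphs. \textit{Communications in Mathematical Physics}, \textbf{369}, 523--636.

\refmark Chatterjee, S. (2021). A new coefficient of correlation. \textit{Journal of the American Statistical Association}, \textbf{116}, 2009--2022.

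\refmark Chen, J., Stern, M., Wainwright, M. J., and Jordan, M. I. (2017). Kernel feature selection via conditional covariance minimization. \textit{Advances in Neural Information Processing Systems}, \textbf{30}.

\refmark Chen, L.-P. (2020). A note of feature screening via rank-based coefficient of correlation. \textit{arXiv:2008.04456}.

\refmark Chen, S., Peng, H., and Zhou, M. (2026). Model-free feature screening via revised Chatterjee's rank correlation for ultra-high dimensional censored data. \textit{arXiv:2603.27085}.

\refmark de Jong, P. (1987). A central limit theorem for generalized quadratic forms. \textit{Probability Theory and Related Fields}, \textbf{75}, 261--277.

\refmark Dette, H. and Han, F. (2026). Efficient estimation of measures of functional dependence. \textit{arXiv:2610.25421}.

\refmark Dette, H., Siburg, K. F., and Stoimenov, P. A. (2013). A copula-based non-parametric measure of regression dependence. \textit{Scandinavian Journal of Statistics}, \textbf{40}, 21--41.

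\refmark Devroye, L., Gy\"orfi, L., Lugosi, G., and Walk, H. (2018). A nearest neighbor estimate of the residual variance. \textit{Electronic Journal of Statistics}, \textbf{12}, 1752--1778.

\refmark Fan, J., Feng, Y., and Song, R. (2011). Nonparametric independence screening in sparse ultra-high-dimensional additive models. \textit{Journal of the American Statistical Association}, \textbf{106}, 544--557.

\refmark Fan, J. and Lv, J. (2008). Sure independence screening for ultrahigh dimensional feature space. \textit{Journal of the Royal Statistical Society, Series B}, \textbf{70}, 849--911.

\refmark Fukumizu, K., Bach, F. R., and Jordan, M. I. (2009). Kernel dimension reduction in regression. \textit{The Annals of Statistics}, \textbf{37}, 1871--1905.

\refmark Guo, Z. and Zhang, C.-H. (2022). Extreme eigenvalues of nonlinear correlation matrices with applications to additive models. \textit{Stochastic Processes and their Applications}, \textbf{150}, 1037--1058.

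\refmark Li, R., Zhong, W., and Zhu, L. (2012). Feature screening via distance correlation learning. \textit{Journal of the American Statistical Association}, \textbf{107}, 1129--1139.

\refmark Lugosi, G. and Mendelson, S. (2019). Mean estimation and regression under heavy-tailed distributions: a survey. \textit{Foundations of Computational Mathematics}, \textbf{19}, 1145--1190.

\refmark Munk, A., Bissantz, N., Wagner, T., and Freitag, G. (2005). On difference-based variance estimation in nonparametric regression when the covariate is high dimensional. \textit{Journal of the Royal Statistical Society, Series B}, \textbf{67}, 19--41.

\refmark Segers, J. (2012). Asymptotics of empirical copula processes under non-restrictive smoothness assumptions. \textit{Bernoulli}, \textbf{18}, 764--782.

\refmark Stone, C. J. (1985). Additive regression and other nonparametric models. \textit{The Annals of Statistics}, \textbf{13}, 689--705.

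\refmark Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. \textit{Foundations of Computational Mathematics}, \textbf{12}, 389--434.

\refmark Zhong, W., Duan, S., and Zhu, L. (2020). Forward additive regression for ultrahigh-dimensional nonparametric additive models. \textit{Statistica Sinica}, \textbf{30}, 175--192.

\end{document}
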